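\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp conditions for exact null-controllability of interconnected evolution systems with non-smooth coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diagonal evolution equation (the plant) is to be steered to zero by the scalar output of a second equation (the actuator), whose impulse response is non-zero at $t=0$. We determine how far Shklyar's smoothness assumptions on the actuator can be relaxed. Let the actuator start from rest and have a little-H\"older impulse response of order $\theta\in[0,1)$. Then a null-controllable plant whose large eigenvalues satisfy $-\Re\lambda\ge\delta|\lambda|^{(1-\theta)/2}$ remains null-controllable on every longer interval. This bound cannot be replaced by any non-decreasing function of smaller order: there is then a plant which is null-controllable in every time when controlled directly, and in no time when driven by a generic vibrating string. For arbitrary initial states of a conservative actuator and plant eigenvalues $-n^p$, $p>1$, we obtain a necessary and sufficient condition. For the heat--wave system the critical Sobolev order of the output vector is $3/4$.
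\end{abstract}

\noindent\textbf{Keywords:} interconnected systems, exact null-controllability, Volterra equations of the first kind, Carleson measures.

\section{Introduction and problem statement}

A control usually reaches a distributed system through a device with its own dynamics. It is natural to ask how much must be known about this device to be sure that controllability is preserved.

Let $A_1,A_2$ generate $C_0$-semigroups $S_1,S_2$ on complex Hilbert spaces $X_1,X_2$, and let $b_1\in X_1$, $b_2,c\in X_2$. We study the system
\begin{align}
\dot x_1(t)&=A_1x_1(t)+b_1v(t),\qquad x_1(0)=x_1^0,\label{plant}\\
v(t)&=(c,x_2(t)),\label{out}\\
\dot x_2(t)&=A_2x_2(t)+b_2u(t),\qquad x_2(0)=x_2^0.\label{act}
\end{align}
We call \eqref{plant} the \emph{plant} and \eqref{out}--\eqref{act} the \emph{actuator}. The problem is to find a scalar $u\in L_2[0,T]$ with $x_1(T)=0$. Nothing is required of $x_2(T)$.

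Shklyar \cite{S} considered this problem for an arbitrary generator $A_2$ and a plant which is null-controllable by $H^1$ controls. In the regular case $(c,b_2)\ne0$ he assumes either $c\in D(A_2^*)$ \cite[Theorem 3]{S} or $b_2\in D(A_2)$ \cite[Theorem 5]{S}. The impulse response
\[
K(t)=(c,S_2(t)b_2)
\]
is then of class $C^1$, and $K*u=v$ reduces to a Volterra equation of the second kind. We find how much of this one derivative is needed. The answer depends on whether the actuator starts from rest.

For $x_2^0=0$, smoothness of the actuator can be exchanged for dissipation of the plant. If $K$ has modulus of continuity $o(\tau^\theta)$, $0\le\theta<1$, it suffices that the large eigenvalues of the null-controllable plant satisfy
\begin{equation}\label{diss}
-\Re\lambda\ge\delta|\lambda|^{\kappa},\qquad \kappa=\frac{1-\theta}{2},
\end{equation}
for some $\delta>0$ (Theorem \ref{Tpos}). In particular, the exponent $1/2$ serves every regular actuator. Condition \eqref{diss} is optimal among conditions on the region containing the spectrum, with no logarithmic gap (Theorems \ref{Tneg} and \ref{Tsharp}). For example, a transport equation with damping $|\partial_x|^\gamma$ is null-controllable through all these actuators exactly when $2\gamma+\theta\ge1$ (Theorem \ref{Ttr}).

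For arbitrary $x_2^0$, the free output of the actuator has to be compensated as well. For unitary $S_2$ and plant eigenvalues $-n^p$ we find exactly the vectors $c$ for which this is possible (Theorem \ref{Tfree}). This settles the regular case of the heat--wave example of \cite{S}, for heat equations that are null-controllable in every time. It also shows that Theorems 5 and 7 of \cite{S}, which are stated for all $x_2^0$, need an additional hypothesis.

The approach of \cite{S} was carried over to unbounded input operators in \cite{S2}. Recent work on cascades \cite{DLM,LPT} concerns mainly the joint state of both equations, and exact descriptions of the attainable outputs are available for particular actuators \cite{DL,ZZ}. We do not know of earlier thresholds of the above kind.

Several of our tools are classical. Canonical products with a multiplier are the usual device of the moment method \cite{FR}. The tangent disc argument in Lemma \ref{Ldiv} goes back to Shapiro and Shields \cite{SS}. The square root in \eqref{diss} is akin to the $\sqrt n$ bounds for zeros of polynomials with bounded coefficients \cite{BEK}. Lemma \ref{Lcarl} rests on a special case of the embedding theorems for model spaces \cite{Cohn,VT}, which we prove directly.

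\section{Basic assumptions and definitions}

Scalar products are linear in the second argument. Functions of time are extended by zero to $t<0$, the sign $*$ denotes convolution, and $\hat f(s)=\int_0^\infty f(t)e^{-st}dt$. We write $x_-=\max(-x,0)$ and $E_\lambda(t)=e^{\lambda t}$. Constants $C$ may change from line to line. Throughout, $0\le\theta<1$ and $\kappa=(1-\theta)/2$.

The plant satisfies the following assumptions.
\begin{enumerate}
\item The eigenvalues $\lambda_n=-h_n+iy_n$ of $A_1$ are simple, and $|\lambda_n|\to\infty$.
\item The eigenvectors $\varphi_n$ form a Riesz basis of $X_1$.
\end{enumerate}
Let $b_1=\sum b_{1n}\varphi_n$ and $x_1^0=\sum x_{1n}^0\varphi_n$. Then $x_1(T)=0$ means that
\begin{equation}\label{mom}
e^{\lambda_nT}x_{1n}^0+b_{1n}(E_{\lambda_n}*v)(T)=0\quad\text{for all }n.
\end{equation}
With $K_x(t)=(c,S_2(t)x)$, the output of the actuator is $v=K_{x_2^0}+K*u$.

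\begin{definition}
The plant is \emph{null-controllable} on $[0,T]$ if \eqref{mom} has a solution $v\in L_2[0,T]$ for each $x_1^0$. It is \emph{null-controllable by smooth controls} if $v$ can be taken in $H^1[0,T]$ with $v(T)=0$ and any prescribed $v(0)$.
\end{definition}

\begin{definition}
System \eqref{plant}--\eqref{act} is \emph{null-controllable} on $[0,T]$ if for all $x_1^0,x_2^0$ some $u\in L_2[0,T]$ gives $x_1(T)=0$. It is \emph{null-controllable from rest} if this holds for all $x_1^0$ and $x_2^0=0$.
\end{definition}

Each of these properties forces $b_{1n}\ne0$ for all $n$. By the closed graph theorem, the $L_2$ null control of least norm depends boundedly on the initial state.

\begin{definition}
The actuator is \emph{regular} if $(c,b_2)\ne0$. It has \emph{smoothness} $\theta$ if for every $T>0$
\[
\sup_{0\le t\le T}|K(t+\tau)-K(t)|=o(\tau^\theta),\qquad\tau\to0+.
\]
\end{definition}

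Every actuator has smoothness $0$. The following standard observation relates positive smoothness to fractional versions of the assumptions of \cite{S}.

\begin{lemma}\label{Lsm}
Let $a$ exceed the growth bound of $S_2$. If $c\in D((a-A_2^*)^\alpha)$ and $b_2\in D((a-A_2)^\beta)$, where $\alpha,\beta\ge0$ and $\alpha+\beta=\theta<1$, then the actuator has smoothness $\theta$.
\end{lemma}

\begin{proof}
We have $\|S_2^*(\tau)c-c\|=o(\tau^\alpha)$ and $\|S_2(\tau)b_2-b_2\|=o(\tau^\beta)$ \cite[Section II.5]{EN}. Hence, uniformly for $t\le T$,
\[
K(t+2\tau)-2K(t+\tau)+K(t)=\bigl(S_2^*(\tau)c-c,\,S_2(t)(S_2(\tau)b_2-b_2)\bigr)=o(\tau^\theta).
\]
Thus $q(\tau)=\tau^{-\theta}\sup_{t\le T}|K(t+\tau)-K(t)|$ satisfies $q(\tau)\le2^{\theta-1}q(2\tau)+o(1)$. Since $2^{\theta-1}<1$, the function $q$ is bounded on $(0,1]$ and tends to zero.
\end{proof}

\section{Controllability of interconnected equations from rest}

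\subsection{Outputs of short duration}

When $K$ is not smooth, $\hat K$ may have zeros with arbitrarily large real parts. We shall construct outputs whose transforms vanish at the zeros lying to the right of a certain curve, and invert the Laplace transform along that curve.

For $0<a\le1$ put $\Omega_a=\{z:\Re z>a(1+|\Im z|)^{3/4}\}$.

\begin{lemma}\label{Ldiv}
Let $Z\ge1$, and let $g$ be holomorphic for $\Re z>0$ with
\begin{equation}\label{gb}
|g(z)-1|\le\frac{Z+|z|}{4\Re z}.
\end{equation}
There is an entire function $P$ such that $P(-1)=1$, $P/g$ is holomorphic in $\Omega_{a/2}$, and
\[
\log|P(z)|\le C_aZ(1+|z|)^{1/2}\ \text{ in }\mathbb C,\qquad
\log\Bigl|\frac{P(z)}{g(z)}\Bigr|\le C_aZ(1+|z|)^{1/2}\ \text{ in }\overline{\Omega}_a.
\]
The constant $C_a$ depends only on $a$.
\end{lemma}

\begin{proof}
\textbf{1.} Fix $\eta\in\mathbb R$ and put $R=Z+|\eta|$. In the disc $|z-i\eta-R|<R$ we have $Z+|z|\le3R$ and $\Re z>|z-i\eta|^2/(2R)$. So the function
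\[
g_1(z)=g(z)\frac{(z-i\eta)^2}{6R^2}
\]
satisfies $|g_1|\le\min(1,|g|)$ in the disc, and $|g_1|\ge1/12$ at its centre. Use the coordinate $w=(z-i\eta-R)/R$, and let $w_k$ be the zeros of $g_1$, with multiplicity. Factoring out their Blaschke product gives
\begin{equation}\label{riesz}
-\log|g_1|=V(w)+\sum_k\log\Bigl|\frac{1-\bar w_kw}{w-w_k}\Bigr|,\qquad
V(0)+\sum_k(1-|w_k|)\le\log12,
\end{equation}
where $V\ge0$ is harmonic.

\textbf{2.} Let $0<x\le R$, and consider the half-strip
\[
\Re z\ge x,\qquad |\Im z-\eta|\le\sqrt{Rx/2}.
\]
At its points with $\Re z\ge R$ we have $|g-1|\le3/4$. At its other points
\[
1-|w|^2=\frac{2R\Re z-|z-i\eta|^2}{R^2}\ge\frac{x}{2R}.
\]
By \eqref{riesz}, the half-strip contains at most $10R/x$ zeros of $g$.

Let $z_k$ be the zeros of $g$ in $\Omega_{a/2}$. To count those with $r\le1+|\Im z_k|<2r$, where $r\ge1$, take $x=ar^{3/4}/2$ and $r\le1+|\eta|<2r$. Then $r\le R\le3Zr$. The zeros in question are covered by $C_ar^{1/8}$ half-strips, each containing at most $C_aZr^{1/4}$ of them. Summing over $r=2^j$ gives $\sum_k|z_k+1|^{-1/2}\le C_aZ$. Since $\log(1+t)\le\sqrt t$, the first estimate holds for
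\[
P(z)=\prod_k\Bigl(1-\frac{z+1}{z_k+1}\Bigr).
\]

\textbf{3.} Let $\zeta=x+i\eta\in\overline\Omega_a$. If $x\ge R$, then $|g(\zeta)|\ge1/2$ and the second estimate follows from the first. Suppose that $d=x/R<1$. The disc $|z-\zeta|\le x/4$ lies in $\Omega_{a/2}$. In the coordinate $w$ it has centre $w_0=d-1$ and radius $d/4$.

On its boundary the mean of $V$ is $V(w_0)\le2V(0)/d$, by Harnack's inequality. The mean of the $k$-th logarithm in \eqref{riesz} is
\[
\log\frac{|1-\bar w_kw_0|}{\max(|w_0-w_k|,d/4)}
\le\frac12\log\Bigl(1+\frac{(1-|w_0|^2)(1-|w_k|^2)}{(d/4)^2}\Bigr)
\le\frac{32(1-|w_k|)}{d}.
\]
Hence the mean of $-\log|g|$ is at most $CR/x\le C_aZ(1+|\eta|)^{1/4}$. The sub-mean value inequality for $\log|P/g|$ completes the proof.
\end{proof}

\begin{lemma}\label{Lmult}
Let $\eps>0$, $\lambda=-h+iy$ with $h>0$, and $N=\eps h/18$. There is an entire function $M$ with $M(\lambda)=1$ such that, for $s=iy+hz$,
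\[
\log|M(s)|\le\eps(\Re s)_-+1+2N-N(1+|z|)^{3/4}.
\]
\end{lemma}

\begin{proof}
Put $a_k=\frac\eps3N^{1/3}(N+k)^{-4/3}$, so that $\sum_{k\ge1}a_k\le\eps$, and let
\[
M_0(s)=\prod_{k\ge1}\frac{1-e^{-a_khz}}{a_khz}.
\]
The $k$-th factor has modulus at most $e^{a_k(\Re s)_-}\min(1,2/(a_kh|z|))$. The minimum is at most $1/3$ when $N+k\le N|z|^{3/4}$. This holds for at least $N(1+|z|)^{3/4}-2N-1$ indices. At $z=-1$ every factor exceeds $1$. So $M=M_0/M_0(\lambda)$ has the required properties.
\end{proof}

\begin{lemma}\label{Lpulse}
Let the actuator be regular and of smoothness $\theta$, and let $0<\eps<T$, $\delta>0$. For each $\lambda=-h+iy\in\mathbb C$ there are $u_\lambda\in L_2[0,T]$ and a smooth function $\chi_\lambda$ supported in $[0,\eps]$ such that
\[
K*u_\lambda=\chi_\lambda\ \text{ on }[0,T],\qquad\hat\chi_\lambda(\lambda)=1.
\]
There are $h_0,C$ such that $\|u_\lambda\|\le Ce^{\eps h}$ whenever $h\ge\max(h_0,\delta|\lambda|^\kappa)$.
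\end{lemma}

\begin{proof}
We may assume that $K(0)=1$. Redefine $K(t)=K(T)$ for $t>T$; this does not change $K*u$ on $[0,T]$. Let $\omega$ be the modulus of continuity of $K$ on $[0,\infty)$, and put $G(s)=s\hat K(s)$.

The average $L(t)=\tau^{-1}\int_t^{t+\tau}K$ satisfies $|K-L|\le\omega(\tau)$ and $|L'|\le\omega(\tau)/\tau$. Also
\[
G(s)-1=s\,\widehat{(K-L)}(s)+(L(0)-1)+\widehat{L'}(s).
\]
The choice $\tau=1/|s|$ gives
\begin{equation}\label{Gb}
|G(s)-1|\le\frac{3|s|\,\omega(1/|s|)}{\Re s},\qquad\Re s>0.
\end{equation}

Put $a=\eps/(72T)$ and $\sigma=\eps/(72C_a)$, with $C_a$ from Lemma \ref{Ldiv}. Suppose first that $h\ge\max(h_0,\delta|\lambda|^\kappa)$. The function $r\omega(1/r)$ is locally bounded and is $o(r^{2\kappa})$ at infinity. Since $2\kappa\le1$, we have $|s|^{2\kappa}\le h^2/\delta^2+1+|s-iy|$. Therefore, if $h_0$ is large,
\[
3|s|\,\omega(1/|s|)\le\tfrac14\bigl(\sigma h^2+|s-iy|\bigr)\quad\text{for all }s.
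\]
By \eqref{Gb}, the function $g(z)=G(iy+hz)$ satisfies \eqref{gb} with $Z=\sigma h$. We also take $h_0$ so large that $Z\ge1$ and $N=\eps h/18\ge1$. Note that $C_aZ=aTh=N/4$.

With $s=iy+hz$, let $\Phi(s)=P(z)M(s)$, where $P$ and $M$ come from Lemmas \ref{Ldiv} and \ref{Lmult}. Put $W(z)=\exp\bigl(1+2N-\frac34N(1+|z|)^{3/4}\bigr)$. Then $\Phi(\lambda)=1$ and
\[
|\Phi(s)|\le e^{\eps(\Re s)_-}W(z)\ \ (z\in\mathbb C),\qquad
|\Phi(s)/G(s)|\le W(z)\ \ (z\in\overline\Omega_a).
\]
By the Paley--Wiener theorem, $\Phi=\hat\chi_\lambda$ for a smooth $\chi_\lambda$ supported in $[0,\eps]$.

Let $\Gamma=iy+h\,\partial\Omega_a$, oriented upwards, and define
\[
u_\lambda(t)=\frac1{2\pi i}\int_\Gamma\frac{s\Phi(s)}{G(s)}e^{st}\,ds,\qquad t\le T.
\]
On $\Gamma$, and between $\Gamma$ and the imaginary axis, $|e^{st}|\le\exp\bigl(\frac14N(1+|z|)^{3/4}\bigr)$. Hence the integral converges, and $|u_\lambda(t)|\le C|\lambda|^2e^{2N}\le Ce^{\eps h}$. Closing the contour to the right shows that $u_\lambda(t)=0$ for $t\le0$. Since $K$ is bounded and $\Re s\ge ah$ on $\Gamma$, Fubini's theorem gives
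\[
(K*u_\lambda)(t)=\int_0^\infty K(\tau)u_\lambda(t-\tau)\,d\tau=\frac1{2\pi i}\int_\Gamma\Phi(s)e^{st}\,ds,\qquad t\le T.
\]
Moving $\Gamma$ to the imaginary axis, we see that this equals $\chi_\lambda(t)$.

For any other $\lambda$, start from one of the pairs $(u,\chi)$ already constructed. If $\hat\chi(\lambda)=0$, replace it by $(E_\lambda*u,E_\lambda*\chi)$. The function $E_\lambda*\chi$ is again supported in $[0,\eps]$, and its transform is $\hat\chi(s)/(s-\lambda)$. After finitely many steps the transform does not vanish at $\lambda$, and we normalize.
\end{proof}

\subsection{Controllability condition}

\begin{theorem}\label{Tpos}
If
\begin{itemize}
\item the plant is null-controllable on $[0,T_0]$,
\item the actuator is regular and has smoothness $\theta\in[0,1)$,
\item $h_n\ge\delta|\lambda_n|^{(1-\theta)/2}$ for some $\delta>0$ and all but finitely many $n$,
\end{itemize}
then system \eqref{plant}--\eqref{act} is null-controllable from rest on $[0,T]$ for every $T>T_0$. The control can be chosen so that $v(T)=0$.
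\end{theorem}

\begin{proof}
Let $T=T_0+3\eps$. Let $v_n\in L_2[0,T_0]$ steer the plant from $\varphi_n$ to zero, with $\|v_n\|\le C$. By \eqref{mom}, $b_{1k}\hat v_n(\lambda_k)=-\delta_{nk}$. In particular, all eigenvalues but one are zeros of a non-zero entire function of exponential type. So there are $O(r)$ of them in $|\lambda|\le r$, and $\sum e^{-\eps h_n}<\infty$.

By Lemma \ref{Lpulse}, the series
\[
u(t)=\sum_nx_{1n}^0e^{2\eps\lambda_n}(u_{\lambda_n}*v_n)(t-2\eps)
\]
converges in $L_2[0,T]$. Its output on $[0,T]$ is the uniformly convergent series
\[
v(t)=\sum_nx_{1n}^0e^{2\eps\lambda_n}(\chi_{\lambda_n}*v_n)(t-2\eps).
\]
The $n$-th term is continuous and supported in $[2\eps,T]$, and its transform at $\lambda_k$ is $-\delta_{nk}x_{1n}^0/b_{1n}$. Hence \eqref{mom} holds and $v(T)=0$.
\end{proof}

\begin{remark}\label{Rsm}
The integrator $K\equiv1$ has every smoothness $\theta<1$. So if a plant is null-controllable on $[0,T_0]$ and satisfies \eqref{diss} with some positive exponent, it has null controls in $H_0^1[0,T]$ for all $T>T_0$. A prescribed $v(0)$ can first be brought to zero on a short interval. Such a plant is therefore null-controllable by smooth controls, as required in \cite{S}. This applies to all the examples below.
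\end{remark}

\subsection{Sharpness of the condition}

The counterexamples use the actuator of \cite[Section 4]{S}, the string
\begin{equation}\label{string}
z_{tt}=z_{xx}+b_2(x)u(t),\quad z(0,t)=z(\pi,t)=0,\quad v(t)=\int_0^\pi c_2(x)z_t(x,t)\,dx.
\end{equation}
Here $X_2=H_0^1[0,\pi]\times L_2[0,\pi]$, and the input and output vectors are $(0,b_2)$ and $(0,c_2)$. Denote by $f_j$ the coefficients of $f$ in the basis $\sqrt{2/\pi}\sin jx$. Let $W_\alpha$ be the Hilbert space of real $f$ with $\sum j^{2\alpha}f_j^2<\infty$. Then
\[
K(t)=\sum_{j\ge1}b_{2j}c_{2j}\cos jt.
\]
By Lemma \ref{Lsm}, this actuator has smoothness $\alpha+\beta$ if $(b_2,c_2)\in W_\beta\times W_\alpha$ and $\alpha+\beta<1$.

The next lemma provides a filter which attenuates a band of width $N$ by a factor exponentially small in $N$. Its total effect on the frequency response is only of order $N^2$. This is the origin of the square root in \eqref{diss}.

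\begin{lemma}\label{Lnotch}
There are absolute constants $a_0,C_0,C>0$ with the following property. For each integer $N\ge1$ and each $y\ge C_0N^2$ there is a real $\psi\in L_1[0,1]$ such that
\begin{align}
|1-\hat\psi(i\xi)|&\le Ce^{-a_0N},&&\bigl||\xi|-y\bigr|\le N,\label{n1}\\
|\hat\psi(i\xi)|&\le C\min\bigl(1,N^4(|\xi|-y)^{-2}\bigr),&&\xi\in\mathbb R,\label{n2}\\
|\hat\psi(i\xi)|&\le CN^2|\xi|/y^2,&&|\xi|\le y/2.\label{n3}
\end{align}
\end{lemma}

\begin{proof}
Let $r(\xi)=r_0\int_0^1(1-t)^2e^{-i\xi t}dt$, where $r_0>0$. Then
\[
\Re r(\xi)=2r_0\frac{\xi-\sin\xi}{\xi^3}\ge\frac{r_0}{C(1+\xi^2)},\qquad
|r(\xi)|\le\frac{Cr_0}{1+|\xi|},\qquad|r'(\xi)|\le\frac{Cr_0}{1+\xi^2}.
\]
Fix $r_0$ so small that $|r|^2\le\Re r$. Then $|1-r|^2\le1-\Re r$. Put
\[
B(\xi)=\Bigl(1-r\Bigl(\frac{\xi-y}{6N}\Bigr)\Bigr)^N\Bigl(1-r\Bigl(\frac{\xi+y}{6N}\Bigr)\Bigr)^N.
\]
The function $1-B$ is the Fourier transform of a real integrable function supported in $[0,1/3]$. We have $|B|\le1$ everywhere, and $|B|\le e^{-a_0N}$ for $||\xi|-y|\le N$. Since each of the $2N$ factors has modulus at most $1$,
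\[
|1-B(\xi)|\le\frac{CN^2}{||\xi|-y|}\ \ (\xi\in\mathbb R),\qquad
|B'(\xi)|\le\frac{CN^2}{y^2}\ \ (|\xi|\le y/2).
\]
In particular $B(0)\ge1/2$ if $C_0$ is large. All three estimates now hold for the function $\psi$ defined by
\[
\hat\psi(i\xi)=(1-B(\xi))^2\bigl(1-B(\xi)/B(0)\bigr).\qedhere
\]
\end{proof}

Let $m_n$ be the number of eigenvalues $\lambda_k\ne\lambda_n$ with $|\lambda_k-\lambda_n|\le h_n/2$.

\begin{theorem}\label{Tneg}
Let $\alpha,\beta\ge0$ and $\theta=\alpha+\beta<1$. If along an infinite set $\mathcal N$ of indices
\begin{equation}\label{bad}
h_n\ge1,\qquad\frac{h_n}{|y_n|^\kappa}\to0,\qquad\frac{m_n}{h_n}\log\frac{|y_n|^\kappa}{h_n}\to\infty,
\end{equation}
then for all $(b_2,c_2)$ in a dense $G_\delta$ subset of $W_\beta\times W_\alpha$ the actuator \eqref{string} is regular and the interconnected system is not null-controllable from rest on any interval.
\end{theorem}

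\begin{proof}
\textbf{1. A necessary inequality.} For $n\in\mathcal N$ define $f_n$ by
\[
\hat f_n(s)=\frac1{s-\lambda_n}\prod_{0<|\lambda_k-\lambda_n|\le h_n/2}\frac{\lambda_n-\lambda_k}{s-\lambda_k}.
\]
This is a finite combination of the $E_{\lambda_k}$ in which $E_{\lambda_n}$ has coefficient $1$. For the eigenvalues in the product, $|i\xi-\lambda_k|\ge|i\xi-\lambda_n|/2$. Hence
\begin{equation}\label{packet}
|\hat f_n(i\xi)|\le\frac1{|i\xi-\lambda_n|}\Bigl(\frac{h_n}{|i\xi-\lambda_n|}\Bigr)^{m_n}.
\end{equation}

Suppose that the system is null-controllable from rest on $[0,T]$. Then $\varphi_n$ is steered to zero by a control $u_n$ with $\|u_n\|\le C$, and \eqref{mom} gives
\[
(f_n*K*u_n)(T)=-e^{\lambda_nT}/b_{1n}.
\]
The $b_{1n}$ are bounded. So for some integer $l\ge1$ the pair $(b_2,c_2)$ lies in the closed set
\[
\mathcal F_l=\bigl\{(b_2,c_2):\ e^{-lh_n}\le l\,\|K*f_n\|_{L_2[0,l]}\ \text{ for all }n\in\mathcal N\bigr\}.
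\]
Regular pairs form an open dense set. By Baire's theorem it suffices to show that each $\mathcal F_l$ has empty interior.

\textbf{2. A small perturbation.} Fix $l$. Fix also a pair such that $b_{2j}\ne0$ for $j\le j_0$ and $b_{2j}=c_{2j}=0$ for $j>j_0$. Such pairs are dense. The constants below may depend on $l$ and on this pair.

For small $\sigma>0$ and large $n\in\mathcal N$, take $\psi$ from Lemma \ref{Lnotch} with
\[
y=|y_n|,\qquad N=\lfloor\sigma y^\kappa\rfloor.
\]
This is allowed because $2\kappa\le1$. Put $k=K\mathbf 1_{[0,\pi]}$. Then $\hat k(0)=0$ and $|\hat k(i\xi)|\le C/(1+|\xi|)$. The function $k*\psi$ is continuous and supported in $[0,\pi+1]$. Define a $2\pi$-periodic function by
\[
\tilde K(t)=K(t)-(k*\psi)(t)-(k*\psi)(2\pi-t),\qquad0\le t\le2\pi.
\]
It is real, even and continuous, and has mean zero. Its cosine coefficients are
\[
\tilde K_j=b_{2j}c_{2j}-\frac2\pi\Re\bigl(\hat k(ij)\hat\psi(ij)\bigr).
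\]
Using \eqref{n3} for $j\le y/2$ and \eqref{n2} for $j>y/2$, we get
\[
\sum_{j\ge1}j^\theta|\tilde K_j-b_{2j}c_{2j}|\le C\sum_{j\ge1}j^{\theta-1}|\hat\psi(ij)|\le CN^2y^{\theta-1}\le C\sigma^2.
\]
For $j\le j_0$ set $\tilde b_{2j}=b_{2j}$ and $\tilde c_{2j}=\tilde K_j/b_{2j}$. For $j>j_0$ choose real numbers with
\[
\tilde b_{2j}\tilde c_{2j}=\tilde K_j,\qquad j^\beta|\tilde b_{2j}|=j^\alpha|\tilde c_{2j}|=(j^\theta|\tilde K_j|)^{1/2}.
\]
The pair $(\tilde b_2,\tilde c_2)$ has impulse response $\tilde K$ and lies within $C\sigma$ of $(b_2,c_2)$.

\textbf{3. Failure of the inequality.} Let $\tilde k=k-k*\psi$. Almost everywhere, $K^0=\tilde K\mathbf 1_{[0,2\pi]}$ equals $\tilde k(t)+\tilde k(2\pi-t)$. Since $\psi$ is real, it follows that $|\widehat{K^0}(i\xi)|\le C|1-\hat\psi(i\xi)|$.

On $[0,l]$ the function $\tilde K$ is a sum of at most $l$ translates of $K^0$. We apply Plancherel's theorem and \eqref{packet}, using \eqref{n1} for $|\xi-y_n|\le N$ and \eqref{n2} elsewhere. This yields
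\[
\|\tilde K*f_n\|_{L_2[0,l]}\le l\,\|K^0*f_n\|_{L_2[0,\infty)}\le C\bigl(e^{-a_0N}+(h_n/N)^{m_n}\bigr).
\]
For fixed $\sigma$, condition \eqref{bad} gives $N/h_n\to\infty$ and $(m_n/h_n)\log(N/h_n)\to\infty$. The right side is therefore $o(e^{-lh_n})$, and $(\tilde b_2,\tilde c_2)\notin\mathcal F_l$ for large $n$. Since $\sigma$ is arbitrarily small, $\mathcal F_l$ has empty interior.
\end{proof}

\begin{theorem}\label{Tsharp}
Let $0\le\theta<1$, and let $d:[0,\infty)\to(0,\infty)$ be non-decreasing. If
\begin{equation}\label{liminf}
\liminf_{r\to\infty}d(r)\,r^{-(1-\theta)/2}=0,
\end{equation}
then there is a plant with normal $A_1$ such that
\begin{itemize}
\item $h_n\ge d(|\lambda_n|)$ for all $n$,
\item the plant is null-controllable by smooth controls on every interval,
\item the conclusion of Theorem \ref{Tneg} holds whenever $\alpha,\beta\ge0$ and $\alpha+\beta=\theta$.
\end{itemize}
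If \eqref{liminf} fails, no such plant exists.
\end{theorem}

\begin{proof}
The last assertion follows from Theorem \ref{Tpos}. Assume \eqref{liminf}, choose $r_j\to\infty$ with $d(r_j)=o(r_j^\kappa)$, and put
\[
H_j=\max\bigl(d(r_j),r_j^{\kappa/2}\bigr),\qquad\ell_j=\log\frac{r_j^\kappa}{H_j},\qquad q_j=\Bigl\lceil\frac{H_j}{\sqrt{\ell_j}}\Bigr\rceil.
\]
Then $\ell_j\to\infty$, $q_j\to\infty$ and $q_j=o(H_j)$. After passing to a subsequence,
\[
1\le q_j\le H_j\le\sqrt{r_j}\le r_j/3,\qquad r_{j+1}\ge4r_j,\qquad q_{j+1}\ge r_j.
\]
Let $A_1$ be diagonal in an orthonormal basis, with spectrum the union of the groups
\[
\Lambda_j=\Bigl\{-H_j+i\Bigl(\frac{r_j}2+\frac{kH_j}{2q_j}\Bigr):\ k=0,\dots,q_j\Bigr\},
\]
and let $b_{1n}=1/|\lambda_n|$. For $\lambda_n\in\Lambda_j$ we have $r_j/2\le y_n\le|\lambda_n|\le r_j$ and $m_n\ge q_j$. Thus $h_n\ge d(|\lambda_n|)$ and $h_n\ge|\lambda_n|^{\kappa/2}$, and \eqref{bad} holds.

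It remains to check controllability of the plant. For $\lambda_n\in\Lambda_j$,
\begin{equation}\label{sum}
\sum_{k\ne n}\Bigl(\frac{h_n}{|\lambda_k-\lambda_n|}\Bigr)^{3/4}\le Cq_j+CH_j^{3/4}=o(h_n).
\end{equation}
Indeed, $\Lambda_j$ contributes at most $2\sum_{k\le q_j}(2q_j/k)^{3/4}\le Cq_j$. The earlier groups contain at most $4q_j$ points, each at distance at least $r_j/4$. A later group $\Lambda_i$ contributes at most $2\sqrt{r_i}\,(4H_j/r_i)^{3/4}$.

Fix $\eps>0$, take $M$ from Lemma \ref{Lmult} with $\lambda=\lambda_n$, and put
\[
\hat v_n(s)=M(s)\prod_{k\ne n}\Bigl(1-\frac{s-\lambda_n}{\lambda_k-\lambda_n}\Bigr).
\]
We use $\log(1+t)\le t^{3/4}$. For each $n$ the product is bounded by $\exp o(|s|^{3/4})$, so $v_n\in L_2[0,\eps]$. For large $n$, \eqref{sum} bounds the product by $\exp\bigl(\frac N2(1+|z|)^{3/4}\bigr)$, so $\|v_n\|\le Ce^{\eps h_n}$. Also $\hat v_n(\lambda_k)=\delta_{nk}$. Hence
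\begin{equation}\label{series}
v(t)=-\sum_n\frac{x_{1n}^0}{b_{1n}}e^{2\eps\lambda_n}v_n(t-2\eps)
\end{equation}
converges in $L_2$ and solves \eqref{mom} with $T=3\eps$. Remark \ref{Rsm} provides smooth controls.
\end{proof}

\section{Controllability for arbitrary states of the actuator}

In this section $\lambda_n=-n^p$, $n\ge1$, with $p>1$. The actuator is conservative: $S_2(t)=e^{itH}$ with $H$ self-adjoint. Let $\nu$ be the spectral measure of $c$, so that $\|\phi(H)c\|^2=\int|\phi|^2d\nu$. The relevant condition is
\begin{equation}\label{block}
\sup_{m\ge1}m^{p+1}\nu(I_m)<\infty,\qquad I_m=\{\xi\in\mathbb R:\ m^p\le|\xi|<(m+1)^p\}.
\end{equation}

We use the following classical estimate \cite{FR,FR2}. For all $T,\eps>0$ there is $C$ such that every finite sum satisfies
\begin{equation}\label{FR}
|a_n|\le Ce^{\eps n^p}\Bigl\|\sum_{k\ge0}a_ke^{-k^pt}\Bigr\|_{L_2[0,T]},\qquad n\ge0.
\end{equation}
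Let $\mathcal E_n$ be the span of $e^{-k^pt}$, $1\le k\le n$, and let $\mathcal E=\bigcup_n\mathcal E_n$. For $F\in\mathcal E$ put
\[
[F]=\|F\|_{L_2[0,\infty)}+|F(0)|,\qquad Q(F)=\Bigl(\int|\widehat{F'}(i\xi)|^2d\nu(\xi)\Bigr)^{1/2}.
\]
Estimate \eqref{FR} with $\eps=T/2$ implies
\begin{equation}\label{equiv}
\begin{gathered}
[F]\asymp\|F-F(0)\|_{L_2[0,T]},\\
\|F\|_{L_1[0,\infty)}+\|F'\|_{L_1[T,\infty)}\le C\|F\|_{L_2[0,\infty)}.
\end{gathered}
\end{equation}

\begin{lemma}\label{Lcarl}
The inequality $Q(F)\le C[F]$ holds on $\mathcal E$ for some $C$ if and only if \eqref{block} holds.
\end{lemma}

\begin{proof}
\textbf{1.} We first show that the inequality is equivalent to
\begin{equation}\label{emb}
\int\xi^2|\hat F(i\xi)|^2d\nu(\xi)\le C\|F\|_{L_2[0,\infty)}^2,\qquad F\in\overline{\mathcal E}.
\end{equation}
We have $\widehat{F'}(i\xi)=i\xi\hat F(i\xi)-F(0)$, and $\nu$ is finite. So \eqref{emb} implies the inequality. Conversely, the inequality gives \eqref{emb} for $F\in\mathcal E$ with $F(0)=0$. These $F$ are dense in $\overline{\mathcal E}$, because the functional $F\mapsto F(0)$ is unbounded. By \eqref{equiv}, convergence in $\overline{\mathcal E}$ implies uniform convergence of $\hat F(i\xi)$. Fatou's lemma therefore extends \eqref{emb} from any dense subset to $\overline{\mathcal E}$.

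The Laplace transform maps $\overline{\mathcal E}$ onto $H^2\ominus\Theta H^2$, where $H^2$ is the Hardy space of the right half-plane and $\Theta(s)=\prod_n(n^p-s)/(n^p+s)$. We have $\Theta(i\xi)=e^{-i\vartheta(\xi)}$ with
\[
\vartheta'(\xi)=\sum_n\frac{2n^p}{n^{2p}+\xi^2}\asymp(1+|\xi|)^{1/p-1}.
\]

\textbf{2.} Assume \eqref{emb}. For $\eta\in I_m$, apply it to the reproducing kernel
\[
\hat F(s)=\frac{1-\overline{\Theta(i\eta)}\,\Theta(s)}{s-i\eta},\qquad\|F\|^2=\vartheta'(\eta)\asymp m^{1-p}.
\]
For a small fixed $\eps_0$ we have $|\hat F(i\xi)|\asymp m^{1-p}$ and $|\xi|\asymp m^p$ on the interval $|\xi-\eta|\le\eps_0m^{p-1}$. So this interval has $\nu$-measure $O(m^{-p-1})$. A bounded number of such intervals cover $I_m$, which proves \eqref{block}.

\textbf{3.} Assume \eqref{block} and let $F\in\mathcal E$. The part $|\xi|<2^p$ of the integral in \eqref{emb} is estimated by \eqref{equiv}. For $m\ge2$ put
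\[
D_m=\{s:\ |\Re s|\le m^{p-1},\ \operatorname{dist}(\Im s,I_m)\le m^{p-1}\}.
\]
The function $\hat F$ has no poles in $D_m$. By subharmonicity and \eqref{block},
\begin{equation}\label{area}
\int_{I_m}\xi^2|\hat F(i\xi)|^2d\nu\le Cm^{1-p}\iint_{D_m}|\hat F|^2dA.
\end{equation}
For $s=-x+i\xi\in D_m$ with $x\ge0$ we have $x\le|\xi|$, and so
\[
\log|\Theta(s)|^2\le\sum_n\frac{4xn^p}{(n^p-x)^2+\xi^2}\le Cx\vartheta'(\xi)\le C.
\]
Thus on the left half of $D_m$ we may replace $\hat F$ by $\hat F/\Theta$. This function belongs to the Hardy space of the left half-plane and has the same norm as $\hat F$.

The measure $\sum_{m\ge2}m^{1-p}\mathbf 1_{D_m}dA$ gives mass at most $C\ell$ to each horizontal strip of width $\ell$. It is therefore a Carleson measure in both half-planes. Summing \eqref{area} and applying Carleson's embedding theorem gives \eqref{emb}.
\end{proof}

\begin{theorem}\label{Tfree}
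Suppose that
\begin{itemize}
\item $\lambda_n=-n^p$ with $p>1$, and the plant is null-controllable on $[0,T_0]$,
\item $S_2$ is a unitary group and $(c,b_2)\ne0$.
\end{itemize}
If \eqref{block} holds, then system \eqref{plant}--\eqref{act} is null-controllable on $[0,T]$ for every $T>T_0$. Otherwise it is not null-controllable on any interval.
\end{theorem}

\begin{proof}
Theorem \ref{Tpos} with $\theta=0$ handles the initial states $(x_1^0,0)$ for $T>T_0$. It suffices to show, for each $T>0$, that \eqref{block} holds if and only if $x_1(T)=0$ can be achieved from every state $(0,x)$. Norms of functions of $t$ are taken in $L_2[0,T]$.

\textbf{1. Duality.} For $F\in\mathcal E$ put
\[
Y_F(t)=\int_0^t\overline{F'(\tau)}\,S_2^*(t-\tau)c\,d\tau,\qquad\text{so that}\quad(Y_F(t),x)=(K_x*F')(t).
\]
By \eqref{mom}, a control $u$ solves the problem for $(0,x)$ if and only if
\[
(Y_F(T),x)=-(K*F'*u)(T)\quad\text{for all }F\in\mathcal E.
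\]
By the uniform boundedness principle and the Hahn--Banach theorem, such a control exists for every $x$ if and only if
\begin{equation}\label{obs}
\|Y_F(T)\|\le C\|K*F'\|,\qquad F\in\mathcal E.
\end{equation}

\textbf{2. Preliminary estimates.} By the spectral theorem, $\|Y_F(t)\|$ is the $L_2(\nu)$-norm of $\int_0^tF'(\tau)e^{-i\xi\tau}d\tau$. Writing $F_t=F(t+\cdot)$, we obtain
\begin{equation}\label{shift}
\bigl|\,\|Y_F(t)\|-Q(F)\bigr|\le Q(F_t),\qquad Q(F_T)\le C[F].
\end{equation}
The second inequality follows from \eqref{equiv}.

Let $L_n<\infty$ be the least constant with $Q(F)\le L_n[F]$ on $\mathcal E_n$. This space is invariant under shifts, and $\int_0^T[F_t]^2dt\le C[F]^2$. Hence \eqref{shift} gives
\begin{equation}\label{rough}
\|K_x*F'\|\le CL_n\|x\|\,[F],\qquad F\in\mathcal E_n,\ x\in X_2,
\end{equation}
with $C$ independent of $n$. For $x\in D(A_2)$ the kernel $K_x$ is of class $C^1$, and
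\begin{equation}\label{smooth}
K_x*F'=(c,x)J+K_x'*J,\qquad J=F-F(0).
\end{equation}

\textbf{3. Necessity.} Assume \eqref{obs}. For $x\in D(A_2)$ write $K=K_x+K_{b_2-x}$. By \eqref{obs}--\eqref{smooth},
\[
Q(F)\le C\|K*F'\|+C[F]\le\bigl(C_x+C\|b_2-x\|L_n\bigr)[F],\qquad F\in\mathcal E_n,
\]
where $C$ does not depend on $x$ or $n$. Choose $x$ with $C\|b_2-x\|\le1/2$. Then $L_n\le2C_x$ for all $n$, and Lemma \ref{Lcarl} gives \eqref{block}.

\textbf{4. Sufficiency.} Assume \eqref{block}, so that $\sup L_n<\infty$. Let $\mathcal J$ be the closure in $L_2[0,T]$ of the functions $J=F-F(0)$. By \eqref{equiv} and \eqref{rough}, the map $J\mapsto K_x*F'$ extends to an operator $V_x:\mathcal J\to L_2[0,T]$ with $\|V_x\|\le C\|x\|$. By \eqref{smooth}, the operator $V_x-(c,x)I$ is compact for $x\in D(A_2)$. By density it is compact for all $x$.

We have $1*V_{b_2}J=K*J$ on $\mathcal J$. Since $K(0)\ne0$, Titchmarsh's convolution theorem shows that $V_{b_2}$ is injective. An injective compact perturbation of a non-zero multiple of an isometry is bounded below. Together with \eqref{shift} this gives
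\[
\|Y_F(T)\|\le C[F]\le C\|J\|\le C\|K*F'\|,
\]
which is \eqref{obs}.
\end{proof}

\begin{remark}\label{Rsob}
Condition \eqref{block} does not involve $b_2$. It holds if $c\in D(|H|^{\alpha_p})$, where $\alpha_p=(p+1)/(2p)$. No exponent $\alpha\in[0,\alpha_p)$ suffices. Indeed, in \eqref{string} take $b_2=\sin x$, and let $c_{2j}=j^{-\alpha'}$ for $j=1,2,4,8,\dots$ and $c_{2j}=0$ otherwise, with $\alpha<\alpha'<\alpha_p$. Then $c_2\in W_\alpha$ and \eqref{block} fails. Since $\alpha_p\to1$ as $p\to1$, the hypothesis $c\in D(A_2^*)$ of \cite[Theorem 3]{S} cannot be replaced by the domain of any lower power, even for self-adjoint plants.
\end{remark}

\section{Examples}

\subsection{Transport equation with fractional damping}

On the circle $\mathbb R/2\pi\mathbb Z$ consider
\begin{equation}\label{tr}
w_t=w_x-|\partial_x|^\gamma w+b_1(x)v(t),\qquad0<\gamma<1.
\end{equation}
Here $X_1=L_2$ and $\lambda_n=in-|n|^\gamma$, $n\in\mathbb Z$. Assume that $1/|b_{1n}|$ is bounded by a polynomial in $n$. This holds for $b_1(x)=x$, $0<x<2\pi$.

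\begin{theorem}\label{Ttr}
Equation \eqref{tr} is null-controllable by smooth controls on $[0,T]$ for each $T>2\pi$. Let $0\le\theta<1$.
\begin{enumerate}
\item If $2\gamma+\theta\ge1$, its interconnection with any regular actuator of smoothness $\theta$ is null-controllable from rest for each $T>2\pi$.
\item If $2\gamma+\theta<1$ and $\theta=\alpha+\beta$ with $\alpha,\beta\ge0$, then for a dense $G_\delta$ set of regular pairs in $W_\beta\times W_\alpha$ its interconnection with \eqref{string} is not null-controllable from rest for any $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Biorthogonal families for exponents of this kind were constructed by Bugariu and Micu \cite{BM}. We include the short argument needed here. Fix $n$ and put $\mu_k=\lambda_{n+k}-\lambda_n$. Then $|\mu_k|\ge|k|$ and $|\mu_k-ik|\le|k|^\gamma$. Let
\[
P_n(\zeta)=\prod_{k\ge1}(1-\zeta/\mu_k)(1-\zeta/\mu_{-k}).
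\]
We compare it with $\sinh(\pi\zeta)/(\pi\zeta)$ by means of the identity
\[
\frac{1-\zeta/\mu_k}{1-\zeta/(ik)}=1+\frac{\zeta(\mu_k-ik)}{\mu_k(ik-\zeta)}.
\]
For $\operatorname{dist}(\zeta,i\mathbb Z)\ge1/4$ this gives, uniformly in $n$,
\[
\log|P_n(\zeta)|-\pi|\Re\zeta|\le\sum_{k\ne0}\frac{|\zeta||k|^{\gamma-1}}{|\zeta-ik|}\le C(1+|\zeta|)^\gamma\log(2+|\zeta|).
\]
The maximum principle extends the resulting bound to all $\zeta$.

Let $\gamma<\gamma'<1$. Take a Gevrey function $\rho$ supported in $[0,\eps]$ with $\hat\rho(0)=1$ and $|\hat\rho(\zeta)|\le C\exp(\eps(\Re\zeta)_--|\zeta|^{\gamma'})$. Define
\[
\hat v_n(s)=P_n(\zeta)e^{-\pi\zeta}\hat\rho(\zeta),\qquad\zeta=s-\lambda_n.
\]
Then $v_n\in L_2[0,2\pi+\eps]$ and $\hat v_n(\lambda_k)=\delta_{nk}$. Also $\|v_n\|\le C$, because $\Re\zeta\ge0$ when $\Re s=0$. So \eqref{series} is a null control on $[0,2\pi+3\eps]$, and Remark \ref{Rsm} provides smooth controls.

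Assertion 1 now follows from Theorem \ref{Tpos}. Since $|\mu_k|\le2|k|$, we have $m_n\ge\lfloor h_n/4\rfloor$. Hence \eqref{bad} holds when $\gamma<\kappa$, and assertion 2 follows from Theorem \ref{Tneg}.
\end{proof}

\subsection{Interconnected heat and wave equations}

The example of \cite[Section 4]{S} consists of the plant
\begin{equation}\label{heat}
w_t=w_{xx}+b_1(x)v(t),\qquad w(0,t)=w(\pi,t)=0,
\end{equation}
and the string \eqref{string} with the more general output
\[
v(t)=\int_0^\pi\bigl(c_1'(x)z_x(x,t)+c_2(x)z_t(x,t)\bigr)dx.
\]
Here $c_1\in H_0^1[0,\pi]$ and $b_2,c_2\in L_2[0,\pi]$ are real.

\begin{theorem}\label{Thw}
If \eqref{heat} is null-controllable on every interval and $\int_0^\pi c_2b_2\,dx\ne0$, then for each $T>0$ the heat--wave system is null-controllable from rest on $[0,T]$. It is null-controllable on $[0,T]$ for arbitrary initial states of the string if and only if
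\begin{equation}\label{hw}
\sup_{m\ge1}\ m^3\sum_{m^2\le j<(m+1)^2}\bigl(j^2c_{1j}^2+c_{2j}^2\bigr)<\infty.
\end{equation}
\end{theorem}

\begin{proof}
The measure $\nu$ is carried by the non-zero integers, and $\nu(\{j,-j\})=j^2c_{1j}^2+c_{2j}^2$. Apply Theorem \ref{Tpos} with $\theta=0$ and Theorem \ref{Tfree} with $p=2$.
\end{proof}

Take $b_1(x)=x$, for which \eqref{heat} is null-controllable on every interval by \eqref{FR}, and take $c_1=0$. By Remark \ref{Rsob}, condition \eqref{hw} holds for all $c_2\in W_\alpha$ exactly when $\alpha\ge3/4$. It also holds for every $c_2$ of bounded variation, since then $c_{2j}=O(1/j)$.

In particular, the choice $b_2(x)=x$, $c_2(x)=1$ made in \cite{S} gives a null-controllable system. That choice is on the borderline, as the sums in \eqref{hw} are then of exact order $m^{-3}$. Consider instead
\[
b_2(x)=\sin x,\qquad c_2(x)=x^{-\eps},\qquad0<\eps<1/2.
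\]
Now $c_{2j}\sim C_\eps j^{\eps-1}$ with $C_\eps>0$, so the sums are of order $m^{4\eps-3}$. The system is not null-controllable on any interval. Yet the actuator is regular and its input vector lies in the domain of every power of $A_2$. Thus Theorems 5 and 7 of \cite{S} do not hold for arbitrary $x_2^0$ without a further condition on $c$. The difficulty is the free output $K_{x_2^0}$, which need not belong to $H^1$.

\section{Conclusion}

In the regular case the smoothness assumptions of \cite{S} play two different roles.
\begin{enumerate}
\item They allow the control to pass through the actuator. For this purpose smoothness $\theta<1$ is enough if the plant dissipates at the rate $|\lambda|^{(1-\theta)/2}$, and no rate of smaller order is enough for all plants.
\item The assumption on $c$ allows the free output to be compensated. For conservative actuators and eigenvalues $-n^p$, its exact replacement is \eqref{block}.
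\end{enumerate}

Theorem \ref{Tsharp} concerns regions containing the spectrum. It does not say that every plant violating \eqref{diss} loses controllability, since the obstruction \eqref{bad} uses many neighbouring eigenvalues. We have not determined the threshold for an individual plant with sparse spectrum.

\end{document}
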